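\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ls}{{\ell^\star}}
\newcommand{\lb}{{\bar\ell}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sB}{\mathscr{B}}
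\newcommand{\sN}{\mathscr{N}}
\newcommand{\sV}{\mathscr{V}}
\newcommand{\sZ}{\mathscr{Z}}
\newcommand{\sm}{\mathfrak{m}}

\title{A Short Proof of the Deterministic Limit of\\ Multi-class Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Collins-Woodfin and Seroussi describes one-pass stochastic gradient descent (SGD) on a mixture of anisotropic Gaussians in dimension $d$. It states that the risk and related statistics follow a deterministic system of ODEs up to an error $d^{-1/2+o(1)}$, even when the number of classes is of order $\log d$. We give a short, self-contained proof. The ODEs are the moment equations of a Gaussian process with deterministic coefficients. Running a quadratic statistic backward along this process and telescoping along SGD bounds its error by a martingale sum and the past errors of a short, fixed list of statistics. No resolvents or nets are needed. The same proof allows $o(\log^2 d)$ classes, with non-orthogonal means and losses of quadratic growth, and it identifies the limit when the class covariances do not commute.
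\end{abstract}

\section{Introduction}

In high dimension, the learning curves of stochastic gradient descent (SGD) are often nearly deterministic. For isotropic data they are governed by a few scalar equations. For anisotropic data, the number of equations grows with the dimension. Collins-Woodfin and Seroussi \cite[Theorem 1]{CS} established such a limit for Gaussian mixtures in which each class has its own mean and covariance and the number of classes may grow. The purpose of this paper is to prove their theorem more simply.

\paragraph{Main contributions}
\begin{itemize}
\item We prove the theorem with its original rate and probability, for hard and soft labels, and for a fixed or growing number of classes (Theorem \ref{thm:main}). The proof consists of three short lemmas and a telescoping sum. It has no resolvent products, contour integrals, nets, stability theory for approximate solutions, or Gaussian conditioning.
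\item We need fewer hypotheses when the number of classes grows. It may be $o(\log^2 d)$ in place of $O(\log d)$, the means need not be orthogonal, and the loss need not be Lipschitz.
\item We use commutativity of the covariances only to write the limit in a common eigenbasis. The concentration result itself (Proposition \ref{prop:quad}) holds without it.
\end{itemize}

The main obstacle is that the natural statistics do not close. The drift of $X^\top K_iX$ involves $X^\top K_iK_jX$, whose drift involves three covariances, and so on. The existing proof controls this whole hierarchy at once. However, the drift of SGD is \emph{affine} in $X$ once the statistics $X^\top K_iX$ and $X^\top\mu_i$ in its coefficients are frozen at their deterministic values. We let the test function evolve backward under these frozen dynamics. It stays quadratic and deterministic, and it absorbs all the higher products of covariances. What remains is the cost of freezing, and this involves only the statistics that were frozen.

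\subsection*{Related work}

\paragraph{Deterministic limits by the resolvent method.}
For isotropic data, see \cite{SS,BGJ}. For a single anisotropic class, resolvents were used in \cite{CP} for least squares and in \cite{CPPS} for multi-index models. The proof in \cite{CS} extends \cite{CPPS} with one complex variable for each class. Later work on adversarial training \cite{Sab} and on diagonal linear networks \cite{GPFD} also uses resolvents. We know of no earlier proof of \cite[Theorem 1]{CS} that avoids them.

\paragraph{Origins of the ideas used here.}
Telescoping along a solution of the backward Kolmogorov equation is the classical method for weak errors of numerical schemes \cite{TT}. For weak error analysis of SGD at small step size, see \cite{LTE,FGLLL}. Comparison with a self-consistent process is standard in mean-field theory \cite{Szn}, and such limits of online SGD appear for isotropic data in \cite{WML} and \cite[Section 4.1]{NI}. Our process is the homogenized SGD of \cite{CPPS,CS} with its coefficients made deterministic.

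Three devices appear in the least squares analysis of \cite{CP}: a $C^2$ norm on quadratics, the treatment of the second-order error as a covariance, and the removal of a stopping time by tracking $\|X\|^2$. The a priori bound in Lemma \ref{lem:limit} follows the non-explosion computation of \cite{CPPS,CS}. Our contribution is to combine these into a pathwise argument that closes in high dimension, together with the estimate \eqref{eq:weighted}, which handles a growing number of classes. No result of the papers above is assumed.

\paragraph{Notation}
\begin{itemize}
\item $\|\cdot\|$ and $\ip{\cdot,\cdot}$ are the Euclidean or Hilbert--Schmidt norm and inner product, and $\oplus$ is concatenation. Constants $C$ depend only on the time horizon $T$ and the constants in the assumptions.
\item $F$ is \emph{$\alpha$-pseudo-Lipschitz} ($\alpha$-PL) if $\|F(x)-F(y)\|\le C\|x-y\|(1+\|x\|^\alpha+\|y\|^\alpha)$.
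\item An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(d^{-c})$ for every $c>0$.
\item We write $A\prec b$ if $\|A\|_{L^p}\le C_{p,\delta}\,d^\delta b$ for all $p<\infty$ and $\delta>0$, uniformly in all other parameters. Such bounds can be added and multiplied. They pass to maxima of $d^{O(1)}$ variables, since $\|\max_{j\le N}|A_j|\|_{L^p}\le N^{1/p}\max_j\|A_j\|_{L^p}$. By Markov's inequality, $A\prec b$ implies $|A|\le d^\delta b$ w.o.p.\ for each $\delta>0$.
\end{itemize}

\paragraph{Two standard inequalities.}
For martingale differences $\eta_j$ and $p\ge2$, the inequalities of Burkholder \cite{Bur} and Minkowski give $\|\sum_j\eta_j\|_{L^p}^2\le C_p\sum_j\|\eta_j\|_{L^p}^2$. For a standard Gaussian vector $v$ and a $C^1$ function $F$, the Gaussian Poincar\'e inequality \cite{BLM} states that $\Var F(v)\le\E\|\nabla F(v)\|^2$.

\subsection{Model Set-up}

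There are $\ls$ classes, and the parameter is $X\in\R^{d\times\ell}$. With \emph{hard labels} the target is the class, and we put $\hat X=X$. With \emph{soft labels} the target depends on the features through a fixed matrix $X^\star\in\R^{d\times\ls}$, and we put $\hat X=X\oplus X^\star$. Let $\lb$ be the number of columns of $\hat X$, and set
\[
n=\lb+\ls .
\]
A sample consists of a class $I$, a feature vector $a\in\R^d$ and label noise $\xi\in\R^\ls$. Its loss is $f_I(\hat X^\top a;\xi)$.

\begin{assumption}[Data]\label{ass:data}
We have $\Pr(I=i)=p_i$, and $a\sim\cN(\mu_i,K_i)$ given $I=i$, where $\|K_i\|_\op\le C$ and $\sum_ip_i\|\mu_i\|^2\le C$. The noise $\xi$ is independent of $(I,a)$ and has uniformly sub-Gaussian coordinates.
\end{assumption}

We write $\mu=\mu_1\oplus\dots\oplus\mu_\ls$ and $\kappa_i=1+\|\mu_i\|$, so that $\sum_ip_i\kappa_i^2\le C$.

\begin{assumption}[Growth of the loss]\label{ass:loss}
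The functions $f_i$ are $\alpha$-PL for some $\alpha\le1$, uniformly in $i$.
\end{assumption}

Let $h_i(r;\xi)\in\R^\lb$ be the gradient of $f_i$ in the first $\ell$ coordinates of $r$, padded with zeros. Assumption \ref{ass:loss} is used only through the bound
\begin{equation}\label{eq:growth}
\|h_i(r;\xi)\|\le C(1+\|r\|+\|\xi\|).
\end{equation}
Where $f_i$ is not differentiable, any measurable choice obeying \eqref{eq:growth} will do. For $B\succeq0$, $m\in\R^\lb$ and $r\sim\cN(m,B)$ independent of $\xi$, define
\[
G_i(B,m)=\E h_i(r;\xi),\qquad
J_i(B,m)=\E\big[h_i(r;\xi)h_i(r;\xi)^\top\big],\qquad
(H_i)_{\nu\nu'}=\frac{\partial (G_i)_{\nu'}}{\partial m_\nu}.
\]
Thus $H_i$ is the expected Hessian of \cite{CS}, with one derivative taken outside the expectation.

\begin{assumption}[Averaged derivatives]\label{ass:lip}
Each $G_i$ is differentiable in $m$. The maps $G_i,H_i,J_i$ are $L$-Lipschitz for the distance $\|B-B'\|+\|m-m'\|$, with $L$ independent of $d$ and $i$.
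\end{assumption}

In particular $\|H_i\|_\op\le L$. The local version of this assumption considered in \cite{CS} is treated in Appendix \ref{app:local}.

\subsection{Algorithmic set-up}

Given independent samples $(I_k,a_k,\xi_k)$, a deterministic $X_0$, and deterministic, uniformly bounded learning rates $\gamma_k$, one-pass SGD is the recursion
\begin{equation}\label{eq:sgd}
\hat X_{k+1}=\hat X_k-\frac{\gamma_k}{d}\,a_{k+1}\,h_{I_{k+1}}(\hat X_k^\top a_{k+1};\xi_{k+1})^\top .
\end{equation}
The zero padding keeps $X^\star$ fixed, so \eqref{eq:sgd} covers both kinds of label.

\begin{assumption}[Scale]\label{ass:scale}
We have $n=o(\log^2d)$, $\|\hat X_0\|^2\le Cn$ and $\max_i\|\mu_i\|\le d^{o(1)}$.
\end{assumption}

Consequently $n\prec1$, $\kappa_i\prec1$ and $e^{C\sqrt n}\prec1$. Assumption \ref{ass:scale} contains the regime of \cite{CS}. There $n=O(\log d)$, the constants depend on $\max_i\|\mu_i\|$, and the stopping time of \cite[Section 5.3]{CS} presupposes $\|\hat X_0\oplus\mu\|^2\le Cn$. The last two conditions are not among the numbered assumptions of \cite{CS}, but Section \ref{sec:example} shows that they cannot simply be dropped.

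\section{Main Result: Concentration of the learning curves}\label{sec:main}

\paragraph{Time parametrization}
Step $k$ corresponds to time $t_k=k/d$, and $\gamma(t)=\gamma_{\lfloor td\rfloor}$. Solutions of differential equations are continuous and satisfy the equation on each interval $(t_k,t_{k+1})$.

\paragraph{Eigen-decomposition}
Suppose that the $K_i$ commute, and choose an orthonormal basis with $K_iu_\rho=\lambda^{(i)}_\rho u_\rho$. For $W=\hat X\oplus\mu$, the matrix $Z_\rho(\hat X)=d\,W^\top u_\rho u_\rho^\top W$ is made up of the constant block $d\,\mu^\top u_\rho u_\rho^\top\mu$ and
\[
V_\rho(\hat X)=d\,\hat X^\top u_\rho u_\rho^\top\hat X,\qquad
m_{\rho,j}(\hat X)=d\,\hat X^\top u_\rho u_\rho^\top\mu_j .
\]

\paragraph{Differential equations}
The deterministic equivalents $\sV_\rho,\sm_{\rho,j}$ start from $V_\rho(\hat X_0),m_{\rho,j}(\hat X_0)$ and solve
\begin{equation}\label{eq:ode}
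\begin{split}
\frac{\dif\sV_\rho}{\dif t}&=-\gamma(t)(S_\rho+S_\rho^\top)+\gamma(t)^2\sum_ip_i\big(\lambda_\rho^{(i)}+\ip{\mu_i,u_\rho}^2\big)J_i,
\qquad S_\rho=\sum_ip_i\big(\lambda_\rho^{(i)}\sV_\rho H_i+\sm_{\rho,i}G_i^\top\big),\\
\frac{\dif\sm_{\rho,j}}{\dif t}&=-\gamma(t)\sum_ip_i\big(\lambda_\rho^{(i)}H_i^\top\sm_{\rho,j}+d\ip{\mu_i,u_\rho}\ip{\mu_j,u_\rho}G_i\big).
\end{split}
\end{equation}
Here $G_i,H_i,J_i$ are evaluated at
\[
\sB_i(t)=\frac1d\sum_\rho\lambda_\rho^{(i)}\sV_\rho(t),\qquad \sm_i(t)=\frac1d\sum_\rho\sm_{\rho,i}(t).
\]
Let $\sZ_\rho(t)$ be the matrix $Z_\rho$ with $V_\rho,m_{\rho,j}$ replaced by $\sV_\rho(t),\sm_{\rho,j}(t)$.

\begin{definition}[Statistics]\label{def:stat}
A statistic is a function $\varphi(X)=g(W^\top q(K_1,\dots,K_\ls)W)$, where $g:\R^{n\times n}\to\R$ is pseudo-Lipschitz of some fixed order and $q$ is a polynomial with $\|q(K_1,\dots,K_\ls)\|_\op\le d^{o(1)}$.
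\end{definition}

This includes the polynomials of \cite{CS}, whose degree and absolute coefficient sum are bounded.

\begin{theorem}[Learning curves]\label{thm:main}
Let Assumptions \ref{ass:data}--\ref{ass:scale} hold and let the $K_i$ commute. Then \eqref{eq:ode} has a unique global solution. For every statistic $\varphi$, every $T>0$ and every $\varepsilon\in(0,\frac12)$, w.o.p.
\[
\sup_{0\le t\le T}\big|\varphi(X_{\lfloor td\rfloor})-\phi(t)\big|\le d^{-\varepsilon},
\qquad\text{where}\quad
\phi(t)=g\Big(\frac1d\sum_{\rho=1}^d\sZ_\rho(t)\,q(\lambda_\rho^{(1)},\dots,\lambda_\rho^{(\ls)})\Big).
\]
\end{theorem}

\begin{remark}
System \eqref{eq:ode} is \cite[(2.3)]{CS} and its soft-label version in a common notation. In \cite{CS} the term $S_\rho+S_\rho^\top$ is printed as $2S_\rho$. Since $\sV_\rho$ models a symmetric matrix, it has to be read symmetrized, as in \cite[(26)]{Sab}. We have fixed the powers of $d$ and the soft-label noise term by the requirement of \cite{CS} that $\sZ_\rho$ model $d\,W^\top u_\rho u_\rho^\top W$.
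\end{remark}

The proof, in Section \ref{sec:proof}, has four steps.
\begin{enumerate}
\item Section \ref{sec:stein} records Stein's identity and one consequence of it.
\item Section \ref{sec:limit} identifies \eqref{eq:ode} with the moment equations of a Gaussian process.
\item Section \ref{sec:step} compares one step of SGD with the generator of that process.
\item Section \ref{sec:tele} sums these comparisons along the backward equation.
\end{enumerate}

\section{Illustrative examples: The role of the scale assumption}\label{sec:example}

Take hard labels, $\ell=1$, $f_i(r)=r$ and $\gamma_k=1$. Assumptions \ref{ass:data}--\ref{ass:lip} hold in both examples below.

\paragraph{A rare class with a large mean}
Let $K_1=K_2=0$, $p_1=1/d$, $\|\mu_1\|^2=d$, $\mu_2=0$ and $X_0=0$. Then $-\mu_1^\top X_d$ counts the samples of class $1$ among the first $d$. It converges in law to a Poisson variable, so it does not concentrate.

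\paragraph{A large initialization}
Take one class, with $K_1=I_d$ and $\mu_1=0$. Then $X_d=X_0-d^{-1/2}v$ with $v\sim\cN(0,I_d)$. If $\|X_0\|=d^c$ with $c>0$, then $\|X_d\|^2$ fluctuates on the scale $d^{c-1/2}$, and the rate in Theorem \ref{thm:main} fails.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

From now on $X$ denotes a generic point of $\R^{d\times\lb}$. The $K_i$ are not assumed to commute unless we say so.

\subsection{Stein's identity}\label{sec:stein}

\begin{lemma}[Stein's identity and a weighted Lipschitz bound]\label{lem:stein}
Let $U$ be a matrix with $\lb$ columns, let $B=U^\top U$, and let $v$ be a standard Gaussian vector. For all $D,B'\succeq0$ and $m,m'\in\R^\lb$,
\begin{align}
UH_i(B+D,m)&=\E\big[v\,G_i(D,m+U^\top v)^\top\big],\label{eq:stein}\\
\big\|U\big(H_i(B,m)-H_i(B',m')\big)\big\|&\le3L\big(\|B-B'\|+\|m-m'\|\big).\label{eq:weighted}
\end{align}
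\end{lemma}

\begin{proof}
Shifting the Gaussian density by a vector $w$ gives
\[
G_i(B+D,m+U^\top w)=\E G_i\big(D,m+U^\top(v+w)\big)=\E\big[e^{\ip{w,v}-\|w\|^2/2}\,G_i(D,m+U^\top v)\big].
\]
Differentiating at $w=0$, which \eqref{eq:growth} justifies, proves \eqref{eq:stein}.

For \eqref{eq:weighted}, put $\delta=\|B-B'\|+\|m-m'\|$ and $(B^k,m^k)=2^{-k}(B,m)+(1-2^{-k})(B',m')$, where $k\ge0$ is an index. For $k\ge1$, both $B^{k-1}$ and $B^k$ dominate $2^{-k}B$. So \eqref{eq:stein} applies at both points with $2^{-k/2}U$ in place of $U$, and the two resulting values of $G_i$ differ by at most $2^{-k}L\delta$ for every $v$. The coordinates of $v$ are orthonormal in $L^2$, so Bessel's inequality gives $\|\E[vF^\top]\|^2\le\E\|F\|^2$ for any random vector $F$. Hence
\[
\big\|U\big(H_i(B^{k-1},m^{k-1})-H_i(B^k,m^k)\big)\big\|\le2^{-k/2}L\delta .
\]
Sum over $k\ge1$, using the continuity of $H_i$ and $\sum_{k\ge1}2^{-k/2}<3$.
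\end{proof}

\begin{remark}
For bounded $n$, the obvious bound with $\|U\|L$ in place of $3L$ would suffice. For $n$ of order $\log d$ it would lead to a Gronwall factor $e^{Cn}$, which is a power of $d$. Estimate \eqref{eq:weighted} lowers this factor to $e^{C\sqrt n}$. It also removes the need for the additional operator-norm stopping time used in \cite[Appendix A.2]{CS}.
\end{remark}

\subsection{The limiting Gaussian process}\label{sec:limit}

The statistics that we freeze are
\[
\Theta(X)=\big(X^\top K_iX,\;X^\top\mu_i\big)_{i\le\ls}.
\]
For a list $\theta=(B_i,m_i)_{i\le\ls}$ of this shape, let $|\theta|=\max_i\kappa_i^{-1}(\|B_i\|+\|m_i\|)$. When all $B_i\succeq0$, evaluate $G_i,H_i,J_i$ at $(B_i,m_i)$ and set
\[
b_\theta(X)=\sum_ip_i\big(K_iXH_i+\mu_iG_i^\top\big),\qquad
N_\theta=\frac1d\sum_ip_i\,(K_i+\mu_i\mu_i^\top)\otimes J_i .
\]
The Kronecker product $N_\theta$ is a positive semidefinite operator on $\R^{d\times\lb}$. A deterministic continuous path $(\theta_t)$ defines a Gaussian process by the linear SDE
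\begin{equation}\label{eq:sde}
\dif Y_t=-\gamma(t)\,b_{\theta_t}(Y_t)\dif t+\gamma(t)N_{\theta_t}^{1/2}\dif\beta_t,\qquad Y_0=\hat X_0,
\end{equation}
where $\beta$ is a standard Brownian motion in $\R^{d\times\lb}$. We call the path \emph{self-consistent} if $\theta_t=\E\Theta(Y_t)$ for all $t$.

Let $\cP$ be the finite-dimensional space of real polynomials of degree at most two on $\R^{d\times\lb}$, and define
\[
\cA_{t,\theta}\psi=-\gamma(t)\ip{\nabla\psi,b_\theta}+\tfrac12\gamma(t)^2\Tr(N_\theta\nabla^2\psi).
\]
Since $b_\theta$ is affine, $\cA_{t,\theta}$ maps $\cP$ to itself. By It\^o's formula,
\begin{equation}\label{eq:ito}
\frac{\dif}{\dif t}\E\psi(Y_t)=\E\cA_{t,\theta_t}\psi(Y_t),\qquad\psi\in\cP.
\end{equation}

\begin{lemma}[Existence and identification of the limit]\label{lem:limit}
There is a self-consistent path on $[0,\infty)$, and it satisfies $\E\|Y_t\|^2\le Cn$ for $t\le T$. If the $K_i$ commute, then $\sZ_\rho(t)=\E Z_\rho(Y_t)$ is the unique solution of \eqref{eq:ode}.
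\end{lemma}

\begin{proof}
Extend $G_i,H_i,J_i$ to all square matrices $B$ by projecting onto the positive semidefinite cone. This keeps them Lipschitz. Consider the following ODE for a linear functional $\Lambda_t$ on $\cP$:
\[
\frac{\dif}{\dif t}\Lambda_t\psi=\Lambda_t\cA_{t,\theta_t}\psi,\qquad\theta_t=\Lambda_t\Theta,\qquad\Lambda_0\psi=\psi(\hat X_0).
\]
It is locally Lipschitz, so it has a maximal solution. With this $(\theta_t)$ held fixed the equation is linear, and by \eqref{eq:ito} it is also solved by $\psi\mapsto\E\psi(Y_t)$. Hence $\Lambda_t\psi=\E\psi(Y_t)$. The path is therefore self-consistent, and the projection never acts.

Let $\sN(t)=\E\|Y_t\|^2$. Write $\theta_t=(B_i,m_i)_i$, let $r_i\sim\cN(m_i,B_i)$, and abbreviate $h_i=h_i(r_i;\xi)$. Self-consistency and \eqref{eq:growth} give
\begin{equation}\label{eq:hbound}
\E\|r_i\|^2=\Tr B_i+\|m_i\|^2\le C\kappa_i^2\sN,\qquad\E\|h_i\|^2\le C\kappa_i^2(n+\sN).
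\end{equation}
Identity \eqref{eq:stein}, with $U=\sqrt{B_i}$ and $D=0$, gives $\Tr(B_iH_i)+\ip{m_i,G_i}=\E\ip{r_i,h_i}$. So by \eqref{eq:ito},
\[
\frac{\dif\sN}{\dif t}=\sum_ip_i\Big(-2\gamma(t)\E\ip{r_i,h_i}+\gamma(t)^2\,\frac{\Tr K_i+\|\mu_i\|^2}{d}\,\E\|h_i\|^2\Big)\le C(n+\sN).
\]
Gronwall's inequality yields $\sN\le Cn$ up to time $T$. This bounds all moments of $Y_t$ of order at most two, so $\Lambda_t$ cannot blow up.

Now let the $K_i$ commute. The vector $y=\sqrt d\,Y_t^\top u_\rho$ has drift and diffusion matrix
\[
-\gamma(t)\sum_ip_i\big(\lambda_\rho^{(i)}H_i^\top y+\sqrt d\,\ip{\mu_i,u_\rho}G_i\big)
\qquad\text{and}\qquad
\gamma(t)^2\sum_ip_i\big(\lambda_\rho^{(i)}+\ip{\mu_i,u_\rho}^2\big)J_i .
\]
Since $V_\rho(Y_t)=yy^\top$ and $m_{\rho,j}(Y_t)=\sqrt d\,\ip{\mu_j,u_\rho}y$, their expectations satisfy \eqref{eq:ode} with coefficients evaluated at $\theta_t$. Self-consistency says exactly that $\theta_t=(\sB_i(t),\sm_i(t))_i$. Uniqueness holds because \eqref{eq:ode} is locally Lipschitz.
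\end{proof}

We fix this path and write $\cA_t=\cA_{t,\theta_t}$. On $\cP$ we use the seminorm
\[
[\psi]=\|\nabla^2\psi\|_\op+n^{-1/2}\|\nabla\psi(0)\|,\qquad\text{for which}\quad\|\nabla\psi(X)\|\le[\psi]\big(\sqrt n+\|X\|\big).
\]
For $t\le T$, the linear part of $b_{\theta_t}$ has operator norm at most $C$, because $\|H_i\|_\op\le L$. By \eqref{eq:hbound}, also $\|b_{\theta_t}(0)\|\le C\sqrt n\sum_ip_i\kappa_i^2\le C\sqrt n$ and $\Tr N_{\theta_t}\le Cn$. The product rule and \eqref{eq:ito} then give, for $s,t\le T$,
\begin{equation}\label{eq:Abounds}
[\cA_t\psi]\le C[\psi],\qquad
|\cA_t\psi(X)|\le C[\psi]\big(n+\|X\|^2\big),\qquad
|\E\psi(Y_t)-\E\psi(Y_s)|\le Cn[\psi]\,|t-s|.
\end{equation}

\subsection{One step of SGD}\label{sec:step}

\begin{lemma}[One-step estimates]\label{lem:step}
Fix $t\le T$, a matrix $X$ with $\|X\|^2\le Cn$, and $\psi\in\cP$ with $[\psi]\le1$. For a sample $(I,a,\xi)$, put $h=h_I(X^\top a;\xi)$ and $\Delta=\psi\big(X-\frac{\gamma(t)}{d}ah^\top\big)-\psi(X)$. Then
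\begin{enumerate}
\item[(a)] $\Delta\prec d^{-1}$;
\item[(b)] $d\E\Delta-\cA_{t,\Theta(X)}\psi(X)\prec d^{-1/2}$;
\item[(c)] $|\cA_{t,\Theta(X)}\psi(X)-\cA_t\psi(X)|\le C\sqrt n\,|\Theta(X)-\theta_t|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q_{\nu\nu'}$, for $\nu,\nu'\le\lb$, be the $d\times d$ blocks of $\nabla^2\psi$. Each has operator norm at most $1$. Since $\psi$ is quadratic,
\begin{equation}\label{eq:taylor}
\Delta=-\frac{\gamma(t)}{d}\,a^\top\nabla\psi(X)\,h+\frac{\gamma(t)^2}{2d^2}\sum_{\nu,\nu'}(a^\top Q_{\nu\nu'}a)\,(hh^\top)_{\nu\nu'} .
\end{equation}

(a) Condition on $I=i$. For a fixed vector $w$, the Gaussian variable $\ip{w,a}$ satisfies $\ip{w,a}^2\prec\|w\|^2$. Summing over columns gives $\|M^\top a\|\prec\|M\|$ for every fixed matrix $M$ with $d$ rows. Taking $M=\nabla\psi(X)$, $M=I_d$ and $M=X$, and using \eqref{eq:growth}, we obtain
\[
\|\nabla\psi(X)^\top a\|\prec1,\qquad\|a\|^2\prec d,\qquad\|h\|\prec1 .
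\]
So both terms of \eqref{eq:taylor} are $\prec d^{-1}$, uniformly in $i$.

(b) Given $I=i$, write $a=\mu_i+\sqrt{K_i}\,v$ and apply \eqref{eq:stein} with $U=\sqrt{K_i}X$ and $D=0$. Averaging over $i$ gives $\E[ah^\top]=b_{\Theta(X)}(X)$, so the first-order terms agree exactly. Also $\E[aa^\top\mid I=i]=K_i+\mu_i\mu_i^\top$ and $\E[hh^\top\mid I=i]=J_i$. Therefore
\[
d\E\Delta-\cA_{t,\Theta(X)}\psi(X)=\frac{\gamma(t)^2}{2d}\sum_ip_i\sum_{\nu,\nu'}\Cov\big(a^\top Q_{\nu\nu'}a,\;(hh^\top)_{\nu\nu'}\;\big|\;I=i\big).
\]
By the Poincar\'e inequality, $\Var(a^\top Q_{\nu\nu'}a\mid I=i)\le4\|K_i\|_\op\E[\|a\|^2\mid I=i]\prec d$. By Cauchy--Schwarz, each covariance is $\prec d^{1/2}$, which proves (b).

(c) Let $\delta=|\Theta(X)-\theta_t|$, so that the $i$th pairs of the two lists are within distance $\kappa_i\delta$. Estimate \eqref{eq:weighted}, with $U=\sqrt{K_i}X$, gives
\[
\|b_{\Theta(X)}(X)-b_{\theta_t}(X)\|\le\sum_ip_i\big(3\|K_i\|_\op^{1/2}+\|\mu_i\|\big)L\kappa_i\delta\le C\delta .
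\]
The nuclear norm $\|\cdot\|_*$ is multiplicative on Kronecker products, and it is at most $\sqrt n\,\|\cdot\|$ on $\lb\times\lb$ matrices. Hence
\[
\|N_{\Theta(X)}-N_{\theta_t}\|_*\le\sum_ip_i\,\frac{\Tr K_i+\|\mu_i\|^2}{d}\,\sqrt n\,L\kappa_i\delta\le C\sqrt n\,\delta .
\]
Since $\|\nabla\psi(X)\|\le C\sqrt n$ and $\|\nabla^2\psi\|_\op\le1$, claim (c) follows.
\end{proof}

\subsection{SGD follows the Gaussian process}\label{sec:tele}

\begin{proposition}[Concentration of quadratic statistics]\label{prop:quad}
Let Assumptions \ref{ass:data}--\ref{ass:scale} hold, with $K_i$ that need not commute. Fix $T>0$ and $\varepsilon\in(0,\frac12)$. For each deterministic $\psi\in\cP$, w.o.p.
\[
\sup_{0\le t\le T}\big|\psi(\hat X_{\lfloor td\rfloor})-\E\psi(Y_t)\big|\le[\psi]\,d^{-\varepsilon}.
\]
The bound on the failure probability does not depend on $\psi$.
\end{proposition}

\begin{proof}
Let $\cF_k$ be generated by the first $k$ samples. Define
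\[
\cE_k(\psi)=\psi(\hat X_k)-\E\psi(Y_{t_k}),\qquad
e_k=|\Theta(\hat X_k)-\theta_{t_k}|+\big|\cE_k(\|\cdot\|^2)\big|,\qquad
\tau=\min\{k:e_k>1\}.
\]
If $j<\tau$ and $j\le Td$, then $\|\hat X_j\|^2\le\E\|Y_{t_j}\|^2+1\le Cn$. So Lemma \ref{lem:step} applies at $\hat X_j$, conditionally on $\cF_j$.

\smallskip
\emph{Step 1: Telescoping.}
Fix $k\le Td$ and $\psi\in\cP$. Let $(\psi_s)_{0\le s\le t_k}$ solve the backward equation
\[
\partial_s\psi_s=-\cA_s\psi_s,\qquad\psi_{t_k}=\psi,
\]
which is a deterministic linear ODE in $\cP$. By \eqref{eq:Abounds} and Gronwall's inequality,
\begin{equation}\label{eq:back}
[\psi_s]\le C[\psi],\qquad[\psi_s-\psi_{s'}]\le C[\psi]\,|s-s'| .
\end{equation}
By \eqref{eq:ito}, $\E\psi_s(Y_s)$ is constant in $s$, so $\E\psi(Y_{t_k})=\psi_0(\hat X_0)$. With $\Delta_j=\psi_{t_{j+1}}(\hat X_{j+1})-\psi_{t_{j+1}}(\hat X_j)$, we get the exact identity
\begin{equation}\label{eq:tele}
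\cE_k(\psi)=\psi_{t_k}(\hat X_k)-\psi_0(\hat X_0)=\sum_{j<k}\Big(\Delta_j-\int_{t_j}^{t_{j+1}}\cA_s\psi_s(\hat X_j)\dif s\Big).
\end{equation}

\emph{Step 2: Martingale and drift.}
Let $\bar\Delta_j=\E[\Delta_j\mid\cF_j]$, computed by integrating over the next sample, and put
\[
M_k(\psi)=\sum_{j<k}\mathbf 1_{\{j<\tau\}}(\Delta_j-\bar\Delta_j).
\]
This is linear in $\psi$. For fixed $k$ and $\psi$ it is a sum of at most $Td$ martingale differences. Lemma \ref{lem:step}(a), \eqref{eq:back} and Burkholder's inequality give $M_k(\psi)\prec[\psi]d^{-1/2}$. Taking the maximum over $k$,
\begin{equation}\label{eq:mart}
\max_{k\le Td}|M_k(\psi)|\prec[\psi]\,d^{-1/2}.
\end{equation}
For $j<k\wedge\tau$ and $s\in[t_j,t_{j+1})$, abbreviate $X=\hat X_j$ and $\chi=\psi_{t_{j+1}}$. Then
\[
d\bar\Delta_j-\cA_s\psi_s(X)
=\big(d\bar\Delta_j-\cA_{s,\Theta(X)}\chi(X)\big)+(\cA_{s,\Theta(X)}-\cA_s)\chi(X)+\cA_s(\chi-\psi_s)(X).
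\]
Lemma \ref{lem:step}(b) bounds the first term. By Lemma \ref{lem:step}(c), the second is at most $C\sqrt n\,[\psi](e_j+|\theta_s-\theta_{t_j}|)$ in absolute value, and $|\theta_s-\theta_{t_j}|\prec d^{-1}$ by \eqref{eq:Abounds}. The third is at most $Cn[\psi]/d$ in absolute value, by \eqref{eq:Abounds} and \eqref{eq:back}. Inserting these bounds in \eqref{eq:tele}, we find a deterministic $\zeta\prec d^{-1/2}$ such that
\begin{equation}\label{eq:key}
|\cE_k(\psi)|\le|M_k(\psi)|+[\psi]\Big(\zeta+\frac{C\sqrt n}{d}\sum_{j<k}e_j\Big),\qquad k\le\tau\wedge Td .
\end{equation}
This inequality holds pathwise, for all $\psi\in\cP$ at once.

\smallskip
\emph{Step 3: Closing the estimate.}
By duality, $e_k$ is the maximum of $\cE_k(\psi)$ over the functions
\[
\psi(X)=\pm\|X\|^2+\kappa_i^{-1}\big(\ip{R,X^\top K_iX}+\ip{w,X^\top\mu_i}\big),\qquad i\le\ls,\quad\|R\|\le1,\quad\|w\|\le1 .
\]
Each of them has $[\psi]\le C$. Each is also a linear combination, with coefficients in $[-1,1]$, of a fixed list of $O(n^3)$ functions $\chi$, namely $\|X\|^2$ and the entries of $\Theta$. These satisfy $[\chi]\prec1$. So by linearity and \eqref{eq:mart},
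\[
|M_k(\psi)|\le\Xi:=\sum_\chi\max_{k'\le Td}|M_{k'}(\chi)|\prec d^{-1/2}.
\]
Now \eqref{eq:key} gives $e_k\le\Xi+C\zeta+\frac{C\sqrt n}{d}\sum_{j<k}e_j$ for $k\le\tau\wedge Td$. By the discrete Gronwall inequality and $n=o(\log^2d)$,
\begin{equation}\label{eq:gronwall}
\max_{k\le\tau\wedge Td}e_k\le(\Xi+C\zeta)\,e^{CT\sqrt n}\prec d^{-1/2}.
\end{equation}
On the event $\{\tau\le Td\}$ the left side exceeds $1$. Hence $\tau>Td$ w.o.p.

Finally, for any fixed $\psi$, inserting \eqref{eq:mart} and \eqref{eq:gronwall} in \eqref{eq:key} gives $\max_{k\le\tau\wedge Td}|\cE_k(\psi)|\prec[\psi]d^{-1/2}$. Passing from the times $t_k$ to all $t\le T$ costs at most $Cn[\psi]/d$, by \eqref{eq:Abounds}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Existence and uniqueness are in Lemma \ref{lem:limit}. Let
\[
\Psi(X)=(X\oplus\mu)^\top q(K_1,\dots,K_\ls)(X\oplus\mu)=\frac1d\sum_\rho Z_\rho(X)\,q(\lambda_\rho^{(1)},\dots,\lambda_\rho^{(\ls)}).
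\]
Then $\varphi(X_k)=g(\Psi(\hat X_k))$. By Lemma \ref{lem:limit}, $\phi(t)=g(\E\Psi(Y_t))$ and $\|\E\Psi(Y_t)\|\prec1$. Each of the $n^2$ entries of $\Psi$ lies in $\cP$ and has seminorm $\prec1$. So for any $\varepsilon'\in(\varepsilon,\frac12)$, Proposition \ref{prop:quad} gives
\[
\sup_{t\le T}\|\Psi(\hat X_{\lfloor td\rfloor})-\E\Psi(Y_t)\|\le d^{-\varepsilon'+o(1)}\qquad\text{w.o.p.}
\]
On this event both arguments of $g$ have norm at most $d^{o(1)}$. Since $g$ is pseudo-Lipschitz, $\sup_{t\le T}|\varphi(X_{\lfloor td\rfloor})-\phi(t)|\le d^{-\varepsilon'+o(1)}$, which is at most $d^{-\varepsilon}$ for large $d$.
\end{proof}

\appendix
\section{Locally pseudo-Lipschitz coefficients}\label{app:local}

For a bounded number of classes, \cite{CS} also allows coefficients that are only pseudo-Lipschitz on an open set, with conclusions up to the exit time from that set. The proof above covers this case as well.

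\begin{proposition}[Local version]
In the setting of Theorem \ref{thm:main}, let $n$ and $\max_i\|\mu_i\|$ be bounded. In place of Assumption \ref{ass:lip}, suppose that on a relatively open set $\cU$ of pairs $(B,m)$ with $B\succeq0$, each $G_i$ is differentiable in $m$ and $G_i,H_i,J_i$ are pseudo-Lipschitz. Suppose that \eqref{eq:ode} has a solution on $[0,T]$ whose pairs $(\sB_i(t),\sm_i(t))$ stay in $\cU$. Let $\sigma$ be the first $k$ for which some pair of $\Theta(\hat X_k)$ lies outside $\cU$.

Then the bound of Theorem \ref{thm:main} holds with the supremum taken over $t\le T\wedge(\sigma/d)$. If the pairs $(\sB_i(t),\sm_i(t))$ stay at a fixed positive distance from the complement of $\cU$, then $\sigma>Td$ w.o.p. If $\cU$ contains all pairs, then the solution exists for all time and $\sigma=\infty$.
\end{proposition}

\begin{proof}
Put $\theta_t=(\sB_i(t),\sm_i(t))_i$ and define $Y$ by \eqref{eq:sde}. With its coefficients frozen at $\theta_t$, system \eqref{eq:ode} is affine. It is solved both by $\sZ_\rho(t)$ and, by the computation in Lemma \ref{lem:limit}, by $\E Z_\rho(Y_t)$. These therefore agree, so the path is self-consistent.

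The proof of \eqref{eq:stein} with $D=0$ uses only \eqref{eq:growth} and the differentiability of $G_i(B,\cdot)$ at $m$, so it is valid on $\cU$. The bound $\E\|Y_t\|^2\le C$ follows as before, since its proof uses no Lipschitz constant. Thus the pairs of $\theta_t$, and those of $\Theta(\hat X_j)$ for $j<\tau\wedge\sigma$ and $j\le Td$, lie in the intersection of $\cU$ with an open ball of radius $C$. On this set $G_i,H_i,J_i$ are Lipschitz, and hence $\|H_i\|_\op\le C$. At these points \eqref{eq:weighted} holds with $C$ in place of $3L$, simply because $\|U\|\le C$.

Sections \ref{sec:step} and \ref{sec:tele} now apply with $\tau\wedge\sigma$ in place of $\tau$. Estimate \eqref{eq:gronwall} becomes $\max_{k\le\tau\wedge\sigma\wedge Td}e_k\prec d^{-1/2}$. So $\tau>\sigma\wedge Td$ w.o.p., and the first claim follows as before. Under the distance hypothesis, $\sigma\le Td$ would force $e_\sigma\ge c$ for a constant $c>0$, which this estimate excludes w.o.p. Finally, if $\cU$ contains all pairs, the coefficients are locally Lipschitz everywhere, and the existence proof of Lemma \ref{lem:limit} applies unchanged.
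\end{proof}

\end{document}
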